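\documentclass[11pt,oneside]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hQ}{\hat{Q}}
\newcommand{\hx}{\hat{x}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\LB}{\mathrm{LB}}

\begin{document}

\title[Lower Bounds for a Projection Method]{Lower Bounds on the Number of Passes of a Projection Method for Metric-Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Veldt, Gleich, Wirth and Saunderson solve metric relaxations of graph clustering by adding a quadratic term and running Dykstra's method. We ask how many passes over the constraints are needed before the dual bound reaches half of the optimum. For sparsest cut on $n$ nodes, with their parameters, $\Omega(n^2)$ passes can be necessary. This holds for the order in which they list the constraints, and for every order, even an adaptive or random one, that begins with the nonnegativity constraints. The bound is tight for the latter class: a random block order reaches any fixed accuracy in $O(n^2)$ passes on every graph. For unrestricted orders we prove $\Omega(n)$. For correlation clustering on complete graphs with weights in $[1,\kappa]$ and regularization parameter $\gamma\ge1$, we consider orders that keep the two absolute-value constraints of each pair together. The best such order needs $\Theta(\gamma\kappa)$ passes in the worst case, independently of $n$. Finally, we give a weighted instance on which the usual nested-loop order needs $\Omega(n)$ passes and the random block order needs $O(1)$.
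\end{abstract}

\maketitle

\section{Introduction}
Many approximation algorithms for graph clustering start from a linear program with a distance variable for each pair of nodes and $\Theta(n^3)$ triangle inequalities. Veldt, Gleich, Wirth and Saunderson~\cite{vgws} showed how to handle these programs on graphs with thousands of nodes. They add a weighted quadratic term to the objective and apply Dykstra's projection method, which treats one constraint at a time and maintains a dual lower bound on the optimum. They also bound the approximation factor lost to the quadratic term.

Their analysis does not bound the number of passes over the constraints. They observe that sparsest cut is harder for the method than correlation clustering, and they set random orders aside because of the cost of memory access. The goal of this paper is to determine how many passes are needed, and how much a better order or better parameters could save. We measure progress by the dual bound, on which their stopping rule relies.

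For sparsest cut, with the parameters used in most of their experiments, we show that $n^2/20$ passes can be needed just to reach half of the optimum. A cyclic implementation then performs $\Omega(n^5)$ operations. This happens on a complete bipartite graph when the constraints are visited in the order listed in~\cite{vgws}. It happens on a path for \emph{every} order that begins with the nonnegativity constraints. On the path, changing the two parameters does not help as long as the regularized optimum stays within a constant factor of the sparsest cut. In the other direction, a simple random order of the same class reaches any fixed accuracy in $O(n^2)$ passes on every graph. For orders with no restriction at all, our lower bound is only $\Omega(n)$.

Correlation clustering behaves differently. If all pairs have weights in $[1,\kappa]$ and the regularization parameter is $\gamma\ge1$, the random order needs $O(\gamma\kappa)$ passes for any fixed accuracy, however large $n$ is. This is optimal among orders that keep the two absolute-value constraints of each pair together. On individual instances the order can matter a great deal: we give a weighted example where three nested loops over the nodes are slower than the random order by a factor $\Omega(n)$.

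\section{Background and Related Work}
We review three lines of work that bear on our results.

\subsection{Projection Methods for Metric Constraints}
The solver of~\cite{vgws} builds on triangle-fixing algorithms for metric nearness~\cite{bdst}. Ruggles et al.~\cite{rvg} parallelized it using the fact that triples with at most one common node do not conflict. They also report that the number of passes varies with the order. Sonthalia and Gilbert~\cite{sg} developed an active-set variant based on cycle inequalities. These papers rely on asymptotic linear convergence, which is classical for the methods of Dykstra and Hildreth~\cite{dykstra,hildreth,idp}. We know of no earlier lower bound, in terms of $n$ or $\kappa$, on the passes needed for constant accuracy on these relaxations.

\subsection{Coordinate Ascent}
Dykstra's method for half-spaces is coordinate ascent on the dual. Lemma~\ref{lem:random} below is the standard analysis of random coordinate methods~\cite{nesterov,luxiao}. Lemma~\ref{lem:speed} uses the familiar principle that a method which gains little cannot move far~\cite{jnj}, and lower bounds based on the size of near-optimal solutions have been used for boosting~\cite{mrs}. Our contribution is to determine, for metric constraints, how far the dual variables must move. Arjevani and Shamir~\cite{as} give lower bounds for dual coordinate methods on general problems, and Sun and Ye~\cite{sunye} separate cyclic from random order on general quadratics. Those constructions choose the matrix of the problem, whereas here the constraint matrix is fixed.

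\subsection{Flows and Cycle Packings}
Duals of metric LPs are multicommodity flows~\cite{iri,ok,lr}. For $\ell_1$ metric nearness on complete inputs with unit or product weights, Fan~\cite{fan}, building on work of Tan and Teske, proved that some optimal cycle packing has constant average length. Our Lemma~\ref{lem:short} is an approximate statement of the same kind, with a different proof. It covers arbitrary weights in $[1,\kappa]$ and the regularized problem.

\section{Metric-Constrained QPs and Dykstra's Method}
The programs in~\cite{vgws} have the form
\[ \min_x\; Q(x)=c^Tx+\tfrac1{2\gamma}x^TWx \quad\text{s.t.}\quad r_t(x):=a_t^Tx-b_t\le0 \text{ for all } t, \]
where $W$ is diagonal and positive. We write $\hx$ for the optimizer and $\hQ=Q(\hx)$. A constraint may also be an equality, in which case its multiplier has no sign restriction. Define
\[ \Lambda(x,y)=Q(x)+\sum_t y_tr_t(x),\qquad D(y)=\min_x\Lambda(x,y)\le\hQ. \]
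The minimum is attained at $x(y)=-\gamma W^{-1}(c+\sum_ty_ta_t)$, and for every $x'$,
\begin{equation}\label{eq:dist}
\Lambda(x',y)=D(y)+\tfrac1{2\gamma}\|x'-x(y)\|_W^2 .
\end{equation}
In particular $\|\hx-x(y)\|_W^2\le2\gamma(\hQ-D(y))$, so dual accuracy implies primal accuracy.

\subsection{Visits and Passes}
Dykstra's method starts at $y=0$ and maintains $x=x(y)$. With $L_t=\gamma a_t^TW^{-1}a_t$, adding $\delta$ to $y_t$ increases $D$ by $\delta r_t(x)-L_t\delta^2/2$. We call this increase the \emph{gain}. A \emph{visit} to constraint $t$ chooses the best feasible step, which is $\delta=\max\{r_t(x)/L_t,-y_t\}$. For an equality it takes $\delta=r_t(x)/L_t$, which is the same as visiting two opposite inequalities in a row. Two facts follow directly from these formulas:
\begin{enumerate}
\item[(V1)] The gain of a visit is at least $L_t\delta^2/2$.
\item[(V2)] After a visit the constraint holds, and it is tight if $\delta>0$.
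\end{enumerate}

A \emph{schedule} is any rule, possibly adaptive or random, that chooses a finite sequence of visits. It makes \emph{$K$ passes} if the expected number of visits to each constraint is at most $K$. Our lower bounds mostly use the target $\E D(y)\ge\hQ/2$. Until $D(y)\ge\hQ/2$, the dual bound cannot certify any feasible point to within a factor two.

We use $p$ for an unordered pair of nodes and assume $n\ge3$. A \emph{semimetric} is a vector $(x_p)$ satisfying all \emph{triangle constraints} $x_{ij}-x_{ik}-x_{jk}\le0$. Such a vector is nonnegative.

\subsection{Correlation Clustering}
Each pair has a weight $w_p>0$ and is either \emph{positive} ($d_p=0$) or \emph{negative} ($d_p=1$). The regularized relaxation is
\begin{equation}\label{eq:cc}
\begin{array}{ll}
\text{minimize}&\sum_p w_p\big[m_p+\frac1{2\gamma}\big(m_p^2+(x_p-d_p)^2\big)\big]\\
\text{subject to}&x_{ij}\le x_{ik}+x_{jk}\quad\text{for all }i,j,k\\
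&x_p-d_p\le m_p,\quad d_p-x_p\le m_p\quad\text{for all }p.
\end{array}
\end{equation}
This has the general form in the variables $(x-d,m)$. The method starts at $x=d$ and $m_p=-\gamma$, with $D(0)=-\frac\gamma2\sum_pw_p$. We call the last two constraints the \emph{pair constraints} of $p$. Each has $L_t=2\gamma/w_p$. They are orthogonal in the $W^{-1}$ inner product, so a visit to one does not change the residual of the other.

A schedule is \emph{paired} if, for each $p$, it visits both pair constraints and makes no triangle visit between its first visits to the two. It is \emph{warm} if it begins by visiting each pair constraint once. Warm schedules are paired. After their opening sweep both multipliers of $p$ equal $w_p/2$, and $D=0$.

\subsection{Sparsest Cut}
For a graph $G=(V,E)$ and $\lambda\in(0,1]$, let $c_p=w_p=1$ on edges, and let $c_p=0$ and $w_p=\lambda$ on non-edges. The regularized Leighton--Rao relaxation is
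\begin{equation}\label{eq:sc}
\begin{array}{ll}
\text{minimize}&\sum_{p\in E}x_p+\frac1{2\gamma}\sum_pw_px_p^2\\
\text{subject to}&\sum_px_p=n\\
&x_{ij}\le x_{ik}+x_{jk}\quad\text{for all }i,j,k\\
&x_p\ge0\quad\text{for all }p.
\end{array}
\end{equation}
We write $z$ for the multiplier of the \emph{sum constraint} $n-\sum_px_p=0$ and $\mu_p$ for that of $-x_p\le0$. We also set $\rho=\lambda/\gamma$. A schedule is \emph{warm} if it begins by visiting each nonnegativity constraint once. After this sweep $\mu=c$, $x=0$ and $D=0$.

Let $\LP\le\hQ$ be the optimum without the quadratic term, and let $\phi^*=\min_S n\,\mathrm{cut}(S)/(|S||\bar S|)$ be the sparsest cut score. Under mild assumptions, Theorem~4 of~\cite{vgws} gives $\hQ\le(1+\frac{1+\lambda n}{2\gamma})\phi^*$. Most of their experiments use $\gamma=5$ and $\lambda=1/n$, which we call the \emph{standard parameters}.

If $G$ is connected, bound each $x_{ij}$ by the length of the path from $i$ to $j$ in a spanning tree. Each tree edge lies on at most $n^2/4$ of these paths, so
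\begin{equation}\label{eq:tree}
\LP\ge4/n.
\end{equation}
Theorem~5 and Corollary~6 of~\cite{vgws} also extract an a posteriori lower bound on $\LP$ from $y$. In our notation it is
\[ \LB(y)=\min\Big\{c^Tx+\sum_ty_tr_t(x)\;:\;\sum_px_p=n,\ \ 0\le x_p\le\tfrac n{n-1},\ \ c^Tx\le U\Big\}, \]
where $U$ is a known upper bound on $\LP$.

\section{Lower Bounds for Clustering Objectives}
We use the inequality $D(y)\le\Lambda(x^\circ,y)$ for a \emph{test vector} $x^\circ$ of small objective value. It shows that $D$ stays small until the constraints violated by $x^\circ$ have large multipliers. The following lemma limits how fast they can grow.

\begin{lemma}\label{lem:speed}
Suppose a sequence of visits takes $y^0$ to $y$ and includes $k_t$ visits to constraint $t$. Let $v_t\ge0$, let $Z=\sum_tk_tv_t^2/L_t$, and let $\Gamma$ be the total gain of the visits to constraints with $v_t>0$. Then
\[ \sum_tv_t|y_t-y_t^0|\le\sqrt{2\Gamma Z}\le\Gamma/2+Z. \]
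\end{lemma}
\begin{proof}
The left side is at most the sum of $(v_t/\sqrt{L_t})(\sqrt{L_t}\,|\delta|)$ over those visits. Apply the Cauchy--Schwarz inequality and (V1).
\end{proof}

\subsection{Correlation Clustering}
\begin{theorem}\label{thm:cclow}
For all $n\ge4$, $\kappa\ge1$ and $\gamma>0$, there is an instance of~\eqref{eq:cc} with weights in $\{1,\kappa\}$ on which every paired schedule needs at least $\gamma\kappa/8$ passes to reach $\E D(y)\ge\hQ/2$.
\end{theorem}
\begin{proof}
We first account for the initial value $D(0)$. Let $\alpha,\alpha'$ be the steps taken at the first visits to the pair constraints of $p$. After both visits the two constraints hold, so $0\le m_p=-\gamma+\gamma(\alpha+\alpha')/w_p$. By (V1) these two visits gain at least $(\gamma/w_p)(\alpha^2+\alpha'^2)\ge\gamma w_p/2$. Summed over $p$, these gains are at least $-D(0)$. Hence for any paired schedule on any instance,
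\begin{equation}\label{eq:ccgain}
\text{the total gain of all triangle visits is at most }D(y).
\end{equation}

Now let the pairs $12$, $23$, $34$ be positive and $14$ negative, all with weight $\kappa$. Let every other pair be negative with weight one. Since $x_{14}\le x_{12}+x_{23}+x_{34}$, we have $\hQ\ge\kappa$.

The test vector with $x=d$ and $m=0$ has objective zero. It violates only $x_{13}\le x_{12}+x_{23}$ and $x_{24}\le x_{23}+x_{34}$, each by one, and both have $L_t\ge\gamma$. Apply Lemma~\ref{lem:speed} with $v_t=1$ on these two constraints. Together with~\eqref{eq:ccgain} it gives $D(y)\le D(y)/2+Z$, so $\E D(y)\le4K/\gamma$.
\end{proof}

\subsection{Sparsest Cut}
\begin{theorem}\label{thm:path}
Let $G$ be the path on $n$ nodes, where $n\ge8$ is even, so that $\LP=\phi^*=4/n$. Consider any warm schedule for~\eqref{eq:sc} that makes $K$ passes.
\begin{enumerate}
\item[(a)] If $\gamma\ge5\lambda n$ and $\E D(y)\ge\hQ/2$, then
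\[ K\ge\frac{\gamma n}{100}\max\Big\{n,\frac1\lambda\Big\}, \]
and the expected total number of triangle visits is at least $\gamma n^3/(400\lambda)$.
\item[(b)] For all $\gamma>0$ and $\lambda\in(0,1]$ we have $\E\,\LB(y)\le10\,\hQ\sqrt K/n$. Thus if $\hQ\le\eta\phi^*$, reaching $\E\,\LB(y)\ge\phi^*/2$ requires $K\ge n^2/(400\eta^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $x^\circ_{ij}=0$ on edges and $x^\circ_{ij}=\sigma|i-j|$ on non-edges, where
\[ \sigma=\frac{6n}{n^3-7n+6}\le\frac7{n^2}. \]
This choice makes $\sum_px_p^\circ=n$. We have $c^Tx^\circ=0$ and $\sum_{i<j}(j-i)^2\le n^4/12$, so $Q(x^\circ)\le49\rho/24\le5\rho/2$.

Let $v_t=\max\{r_t(x^\circ),0\}$. A violated triangle constraint must have an edge on its right side. For $j-i\ge3$, the constraints $x_{ij}\le x_{i,i+1}+x_{i+1,j}$ and $x_{ij}\le x_{i,j-1}+x_{j-1,j}$ are each violated by $\sigma$. For $j-i=2$ they coincide and are violated by $2\sigma$. Nothing else is violated, so
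\[ \sum_tv_t^2=\sigma^2(n-2)(n+1)\le49/n^2. \]
Each violated constraint contains a non-edge, and therefore has $L_t\ge1/\rho$.

We apply Lemma~\ref{lem:speed} to the visits after the opening sweep. At that point the triangle multipliers and $D$ are zero, so $\Gamma\le D(y)\le\hQ$.

(a) We have $D(y)\le Q(x^\circ)+\sum_tv_ty_t\le Q(x^\circ)+D(y)/2+Z$. Thus
\begin{equation}\label{eq:master}
D(y)\le2Q(x^\circ)+2\rho\sum_tk_tv_t^2.
\end{equation}
By assumption $2Q(x^\circ)\le5\rho\le1/n$ and $\E D(y)\ge2/n$. So $98\rho K/n^2\ge1/n$, which gives $K\ge\gamma n/(100\lambda)$. Using $v_t^2\le196/n^4$ in~\eqref{eq:master} gives the bound on triangle visits.

For the other term of the maximum, use the feasible test vector $x'_{ij}=\sigma'|i-j|$, where $\sigma'=6/(n^2-1)\le7/n^2$. Dropping nonpositive terms of $\Lambda(x',y)$ gives
\[ D(y)\le\tfrac1{2\gamma}x'^TWx'+\sigma'\sum_{p\in E}(1-\mu_p)\le\frac{5\rho}2+\frac{49}{2\gamma n^3}+\sigma'\sum_{p\in E}|1-\mu_p|. \]
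After the opening sweep each edge has $\mu_p=1$. Its nonnegativity constraint has $L_t=\gamma$ and receives at most $K-1$ further visits in expectation. Lemma~\ref{lem:speed}, with $v_t=\sigma'$ on these constraints, gives $\E D(y)\le5\rho+98K/(\gamma n^3)$. Hence $K\ge\gamma n^2/100$.

(b) The vector $x^\circ$ is feasible for the program that defines $\LB(y)$. So $\LB(y)\le\sum_tv_ty_t\le(2\hQ Z)^{1/2}$, and Jensen's inequality gives $\E\,\LB(y)\le(98\rho\hQ K)^{1/2}/n$. Finally, the sum constraint implies $\hQ\ge\frac\rho2\sum_p\hx_p^2\ge\frac\rho2\,n^2/\binom n2\ge\rho$.
\end{proof}

With the standard parameters, part (a) gives $K\ge n^2/20$. It also shows that a warm schedule needs $\Omega(n^4)$ triangle visits even if it always knows the best constraint to visit next. The next result shows that slow progress is not special to paths.

\begin{theorem}\label{thm:degree}
Let $G$ be any connected graph with maximum degree $\Delta\le n/4-1$, and let $\gamma\ge5\lambda n$. Every warm schedule needs at least $\gamma n\,\LP/(23\lambda\Delta^2)$ passes to reach $\E D(y)\ge\hQ/2$.
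\end{theorem}
\begin{proof}
Let $x^\circ$ be zero on edges and constant on non-edges, with sum $n$. The constant is at most $2/(n-1-\Delta)\le8/(3n)$, so $Q(x^\circ)\le4\rho/3$. A violated constraint has a non-edge on the left and two edges on the right, and there are at most $n\Delta^2/2$ of these. The derivation of~\eqref{eq:master} applies and gives
\[ \E D(y)\le3\rho+8\rho K\Delta^2/n. \]
By~\eqref{eq:tree}, $3\rho\le0.15\,\LP$. So the second term must be at least $0.35\,\LP$.
\end{proof}

With the standard parameters and a warm schedule, every connected graph of bounded degree therefore needs $\Omega(n)$ passes. Every bounded-degree expander needs $\Omega(n^2/\log n)$, because $\LP=\Omega(\phi^*/\log n)$~\cite{lr}.

\subsection{Sparsest Cut Without a Warm Start}
Suppose the three families of constraints are visited cyclically in the order shown in~\eqref{eq:sc}, which is how~\cite{vgws} lists them. Then each visit to the sum constraint is either the very first step or comes directly after a sweep of the nonnegativity constraints. We call any schedule with this property \emph{listed}. It may treat the triangle constraints in any way.

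\begin{theorem}\label{thm:cold}
Let $G=K_{n/2,n/2}$ with $n\ge10$ even, and let $\gamma\ge1$ and $\lambda\le1/24$. To reach $\E D(y)\ge\hQ/2$, a listed schedule needs at least $\gamma n/(96\lambda)$ passes, and an arbitrary schedule needs at least $1/(144\lambda)$.
\end{theorem}
\begin{proof}
For $i,j$ on the same side, average $x_{ij}\le x_{ik}+x_{jk}$ over the nodes $k$ on the other side. This shows that the distances within one side sum to at most $c^Tx$. Hence $\hQ\ge\LP\ge n/3$.

The test vector $0$ gives $D(y)\le nz$. There are at least $n^2/8$ non-edges, so the sum constraint has $L_t\ge\gamma n^2/(8\lambda)$. Its residual is $n+\gamma n^2/4$ at the start, and is at most $n$ whenever $x\ge0$. For a listed schedule it follows that
\[ \E D(y)\le n\cdot\frac{8\lambda}{\gamma n^2}\Big(Kn+\frac{\gamma n^2}4\Big)=8\rho K+2\lambda n\le8\rho K+\frac n{12}. \]
This is at least $n/6$ only if $K\ge n/(96\rho)$.

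For an arbitrary schedule, note that $D(0)=-\gamma n^2/8$. The constant feasible vector shows $\hQ\le n+2\le\gamma n^2/8$. The total gain is thus at most $\gamma n^2/4$. Lemma~\ref{lem:speed}, with $v_t=n$ on the sum constraint, and Jensen's inequality give $\E D(y)\le2n\sqrt{\lambda K}$.
\end{proof}

With the standard parameters and $n\ge24$, these two bounds are at least $n^2/20$ and $n/144$.

\section{Matching Upper Bounds}
\subsection{A Random Block Order}
Number the nodes $1,\dots,n$, and number the three constraints of each triple. For each residue $r$ modulo $n$ and each $a\in\{1,2,3\}$, form a block from the $a$th constraints of all triples with $i+j+k\equiv r$. Two triples in a block share at most one node, so they share no variable. For~\eqref{eq:cc} we add one block containing all pair constraints. For~\eqref{eq:sc} we add one block for the nonnegativity constraints and one for the sum constraint. Within a block, a visit does not change the other residuals.

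Let $B$ be the number of blocks. The \emph{random block schedule} makes the warm opening sweep and then visits $(K-1)B$ blocks, drawn independently and uniformly. It makes $K$ passes. Each block is traversed in a fixed order and can keep its own array of nonzero multipliers, so the sequential storage scheme of~\cite{vgws} still applies.

\begin{lemma}[cf.\ \cite{nesterov,luxiao}]\label{lem:random}
Let $y^0$ be the multipliers after the opening sweep. Let $u$ be any feasible dual vector, and put $R^2=\sum_tL_t(u_t-y_t^0)^2$. After $K$ passes of the random block schedule,
\[ D(u)-\E D(y)\le(R^2/2+\hQ)/K. \]
\end{lemma}
\begin{proof}
Let $\Phi(y)=\frac12\sum_tL_t(u_t-y_t)^2+D(u)-D(y)$. The step at constraint $t$ satisfies the optimality condition $(r_t-L_t\delta)(u_t-y_t-\delta)\le0$. It therefore changes $\Phi$ by
\[ -L_t\delta(u_t-y_t)+L_t\delta^2-\delta r_t\le-r_t(u_t-y_t). \]
The residuals form the gradient of the concave function $D$. So a random block changes $\Phi$ by at most $-(D(u)-D(y))/B$ in expectation. Since $D$ never decreases, summing over the $(K-1)B$ draws gives $\Phi(y^0)\ge K(D(u)-\E D(y))$. Finally $D(y^0)=0$ and $D(u)\le\hQ$.
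\end{proof}

\subsection{From Flows to Small Multipliers}
It remains to find good dual vectors with small $R$. A \emph{flow} assigns weights $f_P\ge0$ to simple paths with at least two edges in the complete graph on $V$. Its \emph{size} is $F=\sum_Pf_P$. The \emph{demand} $q_p$ is the total weight of paths whose two ends form the pair $p$. The \emph{load} $\ell_p$ is the total weight of paths that use $p$ as an edge.

We use the following form of multicommodity flow duality, where $g^+$ and $g^-$ denote the positive and negative parts of $g$.

\begin{lemma}[Iri~\cite{iri}, Onaga and Kakusho~\cite{ok}]\label{lem:flow}
If $g^Tx\le0$ for every semimetric $x$, then there is a flow with $q=g^+$ and $\ell\le g^-$.
\end{lemma}

The inequality for a path is a sum of triangle inequalities, one for each triangle in a triangulation of the corresponding cycle. A single triangulation gives multipliers whose squared norm grows with the length of the path. Averaging over all fan triangulations removes this dependence.

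\begin{lemma}\label{lem:fan}
For every flow there are multipliers $u_t\ge0$ on the triangle constraints with
\[ \sum_tu_ta_t=q-\ell\qquad\text{and}\qquad\sum_tu_t^2\le3F\max_p\,(q_p+\ell_p). \]
\end{lemma}
\begin{proof}
Close a path $P=v_0\cdots v_k$ into a cycle with $|P|=k+1$ nodes and sides. Fix a root $v_r$, and take one inequality for each side that does not contain it:
\begin{align*}
x_{v_rv_{i+1}}&\le x_{v_rv_i}+x_{v_iv_{i+1}}&&\text{for }r<i<k,\\
x_{v_rv_{i-1}}&\le x_{v_rv_i}+x_{v_iv_{i-1}}&&\text{for }0<i<r,\\
x_{v_0v_k}&\le x_{v_0v_r}+x_{v_rv_k}&&\text{if }0<r<k.
\end{align*}
They sum to $x_{v_0v_k}\le\sum_ix_{v_iv_{i+1}}$. Give each of them weight $f_P/|P|$, and add over all roots and paths. This defines $u$ and proves the identity.

For a node $v$ and a pair $p$, let $h(v,p)$ be the sum of $f_P/|P|$ over the paths whose cycle has $v$ as a node and $p$ as a side. Then $\sum_vh(v,p)=q_p+\ell_p$. The three multipliers of a triple $\{i,j,k\}$ sum to at most $h(i,jk)+h(j,ik)+h(k,ij)$. Therefore
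\[ \frac13\sum_tu_t^2\le\sum_{v,p}h(v,p)^2=\sum_P\frac{f_P}{|P|}\sum_{p\text{ side of }P}\ \sum_{v\in P}h(v,p)\le F\max_p\,(q_p+\ell_p).\qedhere \]
\end{proof}

\subsection{Correlation Clustering}
\begin{theorem}\label{thm:ccup}
Suppose all weights in~\eqref{eq:cc} lie in $[1,\kappa]$, and let $\gamma\ge1$ and $\epsilon\in(0,1)$. The random block schedule reaches $\E D(y)\ge(1-\epsilon)\hQ$ in $O(\gamma\kappa/\epsilon^2)$ passes. The implied constant is absolute.
\end{theorem}
\begin{proof}
Fix triangle multipliers $u_t$ and let $g=\sum_tu_ta_t$. If $\alpha,\alpha'$ are the multipliers of the pair constraints of $p$, this pair contributes
\[ g_pd_p-\frac\gamma{2w_p}\big[(g_p+\alpha-\alpha')^2+(w_p-\alpha-\alpha')^2\big] \]
to $D$. The unique best choice is $\alpha=(w_p-g_p)^+/2$ and $\alpha'=(w_p+g_p)^+/2$. With this choice the dual value is
\[ \Psi(g)=d^Tg-\Pi(g),\qquad\text{where}\quad\Pi(g)=\sum_p\frac\gamma{4w_p}\big((|g_p|-w_p)^+\big)^2, \]
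and the pair constraints contribute at most $\sum_p\gamma g_p^2/w_p$ to $R^2$.

Let $\hat g$ come from an optimal dual solution. The formula for $x(y)$ gives
\[ |\hx_p-d_p|=\frac\gamma{2w_p}(|\hat g_p|-w_p)^+. \]
Also $0\le\hx_p\le1$, since truncating a semimetric at one leaves a semimetric and would lower the objective. It follows that $|\hat g_p|\le3w_p$ and $\Pi(\hat g)=\sum_pw_p(\hx_p-d_p)^2/\gamma\le\hQ$.

Apply Lemma~\ref{lem:flow} to $\hat g$. Complementary slackness gives $0=\hat g^T\hx\le(q-\ell)^T\hx$. So every path of positive weight has $\hx$-length equal to the distance between its ends, which is at most one.

Call a path \emph{conflicted} if its ends form a negative pair and all of its edges are positive. Such a path contributes $f_P$ to $d^T(q-\ell)$, and any other path contributes at most zero. Delete the other paths. The remaining flow has $d^T(q-\ell)=F\ge d^T\hat g$ and $q_p+\ell_p\le|\hat g_p|$. Hence $\Psi(q-\ell)\ge\hQ$, and equality holds by Lemma~\ref{lem:fan} and weak duality. In summary,
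\begin{equation}\label{eq:optflow}
\Psi(q-\ell)=\hQ,\qquad q_p+\ell_p\le3w_p,\qquad F=\hQ+\Pi(q-\ell)\le2\hQ.
\end{equation}

The total load may still be large, so we shorten the paths. At most $4\hQ$ pairs have $|\hx_p-d_p|>1/4$. Lemma~\ref{lem:short} in the appendix therefore gives a flow on conflicted paths with the same demands and with loads satisfying
\[ \ell'_p\le\ell_p+\epsilon,\qquad\sum_p\ell'_p=O(\kappa\hQ/\epsilon). \]
Scale this flow by $1-\epsilon$, and put $g=(1-\epsilon)(q-\ell')$. Since $w_p\ge1$, we have $|g_p|\le\max\{q_p+\ell_p,w_p\}$. Thus $\Pi(g)\le\Pi(q-\ell)$, and $\Psi(g)\ge\hQ-\epsilon F\ge(1-2\epsilon)\hQ$.

Realize $g$ by Lemma~\ref{lem:fan}. Triangle constraints have $L_t\le3\gamma$, and $|g_p|\le3w_p\le3\kappa$. So
\[ R^2\le3\gamma\cdot9\kappa F+3\gamma\sum_p|g_p|=O(\gamma\kappa\hQ/\epsilon). \]
Lemma~\ref{lem:random} now gives $\E D(y)\ge(1-3\epsilon)\hQ$ after $O(\gamma\kappa/\epsilon^2)$ passes. Replace $\epsilon$ by $\epsilon/3$.
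\end{proof}

For fixed $\epsilon\le1/2$ this matches Theorem~\ref{thm:cclow}. The weights in the experiments of~\cite{vgws} have a ratio bounded by an absolute constant, so for that family the bound does not grow with the graph.

\subsection{Sparsest Cut}
\begin{theorem}\label{thm:scup}
For every graph, every $\gamma\ge1$ and every $\lambda\in(0,1]$, after $K$ passes of the random block schedule on~\eqref{eq:sc},
\[ \hQ-\E D(y)\le\frac{18\,\gamma n\,(n+1/\lambda)}K\,\hQ. \]
\end{theorem}
\begin{proof}
Let $\hat z$ be the multiplier of the sum constraint in an optimal dual solution, and put
\[ g_p=\hat z-c_p-w_p\hx_p/\gamma. \]
By the formula for $x(y)$, the vector $g$ is a nonnegative combination of the triangle and nonnegativity rows. So $g^Tx\le0$ for all semimetrics $x$, and $g^T\hx=0$ by complementary slackness.

We record some bounds, with $N=\binom n2$. The equality $g^T\hx=0$ says $n\hat z=c^T\hx+\hx^TW\hx/\gamma$. Hence $\hat z\ge0$ and $N\hat z\le n\hQ$. Taking $x$ to be all ones gives $N\hat z\le|E|+n$, so $\hat z\le2$. Summing the triangle constraints with $\hx_p$ on the left gives $(n-1)\hx_p\le n$. Consequently $|g_p|\le3$.

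Take the flow of Lemma~\ref{lem:flow}. It has $q_p\le\hat z$, $F\le n\hQ$ and $q_p+\ell_p\le3$. Let $u$ consist of the triangle multipliers of Lemma~\ref{lem:fan}, together with $z=\hat z$ and $\mu=g^--\ell\ge0$. Since $q-\ell-\mu=g$, this vector gives the same function $\Lambda(\cdot,u)$ as the optimal dual solution. Thus $D(u)=\hQ$.

We bound the three parts of $R^2$. Triangle constraints have $L_t\le3/\rho$ and contribute at most $27n\hQ/\rho$. The sum constraint has $L_t\le N/\rho$ and contributes at most $N\hat z^2/\rho\le2n\hQ/\rho$. The nonnegativity constraint of $p$ has $L_t=\gamma/w_p$, and
\[ |\mu_p-c_p|=|q_p-\hat z-\ell_p+w_p\hx_p/\gamma|\le\hat z+\ell_p+w_p\hx_p/\gamma. \]
On non-edges $\ell_p\le w_p\hx_p/\gamma$. On edges $\sum_{p\in E}\ell_p^2\le3nF\le3n^2\hQ$. Since $\hx^TW\hx/\gamma\le2\hQ$, these constraints contribute at most $3(2n/\rho+3\gamma n^2+4)\hQ$. Altogether
\[ R^2\le(35n/\rho+9\gamma n^2+12)\,\hQ, \]
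and Lemma~\ref{lem:random} completes the proof.
\end{proof}

Combine this with Theorem~\ref{thm:path}(a). For $\gamma\ge\max\{1,5\lambda n\}$, the best warm schedule needs $\Theta(\gamma n(n+1/\lambda))$ passes in the worst case to reach half of the optimum. With the standard parameters this is $\Theta(n^2)$.

\section{The Cost of the Nested-Loop Order}
In the \emph{nested-loop order}, a pass for~\eqref{eq:cc} goes through the triples $i<j<k$ lexicographically, visiting the three constraints of each triple in a row. It then sweeps the pair constraints. We show that this order can be far from the best one for a given instance. The reason is that consecutive triples all push a light variable in the same direction, so their combined progress in one pass is limited by the range of that variable.

\begin{theorem}\label{thm:lex}
Let $\gamma=1$ and let $n$ be a multiple of $384$. There is an instance of~\eqref{eq:cc} with weights in $\{1,n\}$ with the following properties.
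\begin{enumerate}
\item[(a)] The random block schedule reaches $\E D(y)\ge(1-\epsilon)\hQ$ in $O(1/\epsilon)$ passes.
\item[(b)] The nested-loop order, with or without a warm opening sweep, needs at least $n/6144$ passes to reach $D(y)\ge\hQ/2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\kappa=n$ and $s=n/4$. Split the nodes into consecutive intervals $V_1,\dots,V_4$ of size $s$. A pair between $V_a$ and $V_b$ gets the sign and weight of the pair $ab$ in the proof of Theorem~\ref{thm:cclow}. Pairs inside an interval are positive with weight one.

Averaging the four-cycle inequalities gives $\hQ\ge\kappa s^2$. Let $x'$ be the $0/1$ semimetric of the clustering $\{V_1\cup V_2,\,V_3\cup V_4\}$. With $m'=|x'-d|$ it has objective $2\kappa s^2$, so $\hQ\le2\kappa s^2$.

(a) The four-node instance has optimum $\hQ_4\le2\kappa$. By~\eqref{eq:optflow} and Lemma~\ref{lem:fan}, it has optimal triangle multipliers with $\sum_tu_t^2\le36\kappa^2$ and $|g_p|\le3w_p$. Put $u_t/s$ on each of the $s^3$ copies of constraint $t$. Each copy of a pair $p$ then receives $g_p$, so the dual value is $s^2\hQ_4$. This is optimal, because copying the four-node primal solution, with zeros inside the intervals, gives the same value. Moreover $R^2=O(s\kappa^2+s^2\kappa)=O(\hQ)$. Apply Lemma~\ref{lem:random}.

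(b) Run $K\ge1$ passes. We proceed in four steps.

\emph{Step 1: heavy variables are bounded on average.} Once the pair constraints have been swept, $D\ge0$ by~\eqref{eq:ccgain}. Applying~\eqref{eq:dist} at $(x',m')$ then gives
\[ \sum_pw_p(x_p-x'_p)^2\le4\kappa s^2. \]
Before any pair constraint is visited, only triangle multipliers are nonzero. The same bound then follows from~\eqref{eq:dist} at $(x',-\mathbf 1)$, whose objective is $D(0)+\kappa s^2/2$. By Cauchy--Schwarz, at every moment of a triangle sweep, and in whatever order that sweep is made,
\begin{equation}\label{eq:heavy}
\sum_{i\in V_a,\,j\in V_{a+1}}|x_{ij}|\le3s^2\qquad(a=1,2,3).
\end{equation}
Triangle constraints in $V_1\times V_2\times V_3$ or $V_2\times V_3\times V_4$ have $L_t\ge1$. By (V1) and~\eqref{eq:ccgain}, their steps over the entire run satisfy $\sum\delta^2\le4\kappa s^2$.

\emph{Step 2: heavy variables bound light ones.} Consider a triple $(i,j,k)\in V_1\times V_2\times V_3$, whose light variable is $x_{ik}$. Let $H$ be the largest value of $|x_{ij}|+|x_{jk}|$ just after one of its three visits. By (V2), a visit with $\delta>0$ ends with $|x_{ik}|\le H$.

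After the visit to $x_{ik}\le x_{ij}+x_{jk}$ we have $x_{ik}\le H$, and a later visit with $\delta\le0$ to one of the other two constraints does not raise $x_{ik}$. After the later of those other two we have $x_{ik}\ge-H$, and a visit with $\delta\le0$ to the first constraint does not lower $x_{ik}$. Each visit moves a heavy variable by $|\delta|/\kappa$. So the values at the end of the triple satisfy
\begin{equation}\label{eq:light}
|x_{ik}|\le H\le|x_{ij}|+|x_{jk}|+\frac2\kappa\sum_{\text{three visits}}|\delta|.
\end{equation}

\emph{Step 3: summing over triples.} For $j\in V_2$, let $T_j$ be the sum of the left side of~\eqref{eq:light} over all passes, all $i\in V_1$ and all $k\in V_3$.

Fix a pass and a node $i$. The values $x_{jk}$ in~\eqref{eq:light} are all present at one moment, namely when the triples with smallest node at most $i$ have been completed. By~\eqref{eq:heavy}, their absolute values sum to at most $3s^2$.

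For the values $x_{ij}$, reorder the sweep by largest node, then middle node, then smallest. In both orders, the triples containing a given pair appear in increasing order of their third node. Visits with no common variable commute, so every visit reads and writes the same values in the two orders. For fixed $k$, the values $x_{ij}$ in~\eqref{eq:light} are all present in the reordered sweep when the triples with largest node at most $k$ have been completed. So~\eqref{eq:heavy} applies to them too.

Since $2|\delta|\le1+\delta^2$, the last terms of~\eqref{eq:light} total at most $(3Ks^3+4\kappa s^2)/\kappa\le2Ks^3$. Therefore $\sum_jT_j\le8Ks^3$.

\emph{Step 4: the test vector.} Choose $j_0$ among the first $s/96$ nodes of $V_2$ and $j_1$ among the last $s/96$, with $T_{j_0}+T_{j_1}\le768Ks^2$. Discard the nodes of $V_2$ outside $(j_0,j_1]$. Repeat Steps 2 and 3 for $V_2\times V_3\times V_4$, and discard nodes of $V_3$ in the same way.

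Let $x^\circ_p=1$ if $p$ contains a discarded node and $x_p^\circ=d_p$ otherwise, and let $m^\circ=|x^\circ-d|$. At most $s/24$ nodes are discarded, and the positive pairs at each have total weight at most $3\kappa s$. So this vector has objective at most $\kappa s^2/4$.

It satisfies every constraint except some on triples of retained nodes in $V_1\times V_2\times V_3$ or $V_2\times V_3\times V_4$. On such a triple $(i,j,k)$, the residual of each of the three constraints equals its coefficient on the light variable $x_{ik}$. A step $\delta$ at that constraint lowers $x_{ik}$ by $\delta$ times this coefficient.

Now fix $i\in V_1$ and a retained $k\in V_3$. The sum of $y_tr_t(x^\circ)$ over the triples with $j_0<j\le j_1$ telescopes within each pass. It equals the sum, over passes, of the value of $x_{ik}$ after $(i,j_0,k)$ minus its value after $(i,j_1,k)$. Summing over $i$ and $k$ gives at most $T_{j_0}+T_{j_1}$. The second family is bounded in the same way, so
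\[ D(y)\le\Lambda\big((x^\circ,m^\circ),y\big)\le\kappa s^2/4+1536Ks^2. \]
Since $\hQ/2\ge\kappa s^2/2$, we need $K\ge\kappa/6144$.
\end{proof}

\section{Discussion and Future Challenges}
Our bounds give a precise sense in which sparsest cut is harder than correlation clustering for this projection method. With the standard parameters and the best warm schedule, the first takes $\Theta(n^2)$ passes in the worst case. With bounded $\gamma\ge1$ and a bounded weight ratio, the second takes $O(1)$.

Several questions remain. For sparsest cut schedules that are neither warm nor listed, we have proved only $\Omega(n)$. Such a schedule starts far below the dual optimum, and Lemma~\ref{lem:speed} does not prevent it from using that gap to move quickly. Our upper bounds are for the random block order, and we do not know whether the nested-loop order attains the same worst-case bounds. Theorem~\ref{thm:lex} separates the two on a single weighted family and leaves the unweighted case open.

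Finally, the lower bounds concern the dual certificate produced by Dykstra steps on~\eqref{eq:cc} and~\eqref{eq:sc}. They do not exclude primal iterates that become useful before they can be certified. They also do not cover momentum, cycle inequalities, or weight matrices outside the families of~\cite{vgws}. These are natural places to look for a faster solver for sparsest cut.

\begin{thebibliography}{99}
\bibitem{as} Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. In \emph{NIPS}, 2016.
\bibitem{bdst} J. Brickell, I. S. Dhillon, S. Sra, and J. A. Tropp. The metric nearness problem. \emph{SIAM J. Matrix Anal. Appl.}, 30, 2008.
\bibitem{dykstra} R. L. Dykstra. An algorithm for restricted least squares regression. \emph{J. Amer. Statist. Assoc.}, 78, 1983.
\bibitem{fan} C. Fan. Metric repair and testing via metric nearness. arXiv:2612.20704, 2026.
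\bibitem{hildreth} C. Hildreth. A quadratic programming procedure. \emph{Naval Res. Logist. Quart.}, 4, 1957.
\bibitem{iri} M. Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. \emph{J. Oper. Res. Soc. Japan}, 13, 1971.
\bibitem{idp} A. N. Iusem and A. R. De Pierro. On the convergence properties of Hildreth's quadratic programming algorithm. \emph{Math. Program.}, 47, 1990.
\bibitem{jnj} C. Jin, P. Netrapalli, and M. I. Jordan. Accelerated gradient descent escapes saddle points faster than gradient descent. In \emph{COLT}, 2018.
\bibitem{lr} T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46, 1999.
\bibitem{luxiao} Z. Lu and L. Xiao. On the complexity analysis of randomized block-coordinate descent methods. \emph{Math. Program.}, 152, 2015.
\bibitem{mrs} I. Mukherjee, C. Rudin, and R. E. Schapire. The rate of convergence of AdaBoost. \emph{J. Mach. Learn. Res.}, 14, 2013.
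\bibitem{nesterov} Yu. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. \emph{SIAM J. Optim.}, 22, 2012.
\bibitem{ok} K. Onaga and O. Kakusho. On feasibility conditions of multicommodity flows in networks. \emph{IEEE Trans. Circuit Theory}, 18, 1971.
\bibitem{rvg} C. Ruggles, N. Veldt, and D. F. Gleich. A parallel projection method for metric constrained optimization. arXiv:1901.10084, 2019.
\bibitem{sg} R. Sonthalia and A. C. Gilbert. Project and Forget: solving large-scale metric constrained problems. \emph{J. Mach. Learn. Res.}, 23, 2022.
\bibitem{sunye} R. Sun and Y. Ye. Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. arXiv:1604.07130, 2016.
\bibitem{vgws} N. Veldt, D. F. Gleich, A. Wirth, and J. Saunderson. A projection method for metric-constrained optimization. arXiv:1806.01678, 2018.
\end{thebibliography}

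\appendix
\section{Lemma Supporting the Proof of Theorem~\ref{thm:ccup}}
Recall that a path is conflicted if its edges are positive and its ends form a negative pair.

\begin{lemma}\label{lem:short}
Let $x$ be a semimetric, and let $M$ be the number of pairs with $|x_p-d_p|>1/4$. Consider a flow of size $F$ on conflicted paths of $x$-length at most one, with all loads $\ell_p\le C$. For every $\epsilon>0$ there is a flow on conflicted paths with the same demands whose loads satisfy
\[ \ell'_p\le\ell_p+\epsilon\qquad\text{and}\qquad\sum_p\ell'_p\le12F+C\,(10M+40F/\epsilon). \]
\end{lemma}
\begin{proof}
Call the $M$ pairs in the statement \emph{costly}, and let $\beta_v$ be the number of costly pairs at node $v$. Let $N(v)$ consist of $v$ and all nodes joined to $v$ by a positive pair that is not costly. The number $\deg(v)$ of positive pairs at $v$ is at most $|N(v)|+\beta_v$. Call $v$ \emph{regular} if $\beta_v\le|N(v)|/4$. The irregular nodes have total degree at most $5\sum_v\beta_v=10M$.

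Suppose $u$ and $v$ are regular, $x_{uv}\le1/4$ and $|N(u)|\ge|N(v)|$. Each $k\in N(u)$ has $x_{vk}\le1/2$, so either $vk$ is costly or $k\in N(v)$. Hence
\begin{equation}\label{eq:common}
|N(u)\cap N(v)|\ge|N(u)|-\beta_v\ge\tfrac12\max\{|N(u)|,|N(v)|\}.
\end{equation}
A \emph{shortcut} between two such nodes on a path replaces the part between them by $u,k,v$, splitting the weight evenly over $k\in N(u)\cap N(v)$. If $k\in\{u,v\}$, this is the single edge $uv$. All new edges are positive pairs.

Divide the nodes of each path into at most four consecutive segments, according to the quarter of $[0,1]$ that contains their distance along the path from its first node. Each segment has diameter at most $1/4$. A \emph{plan} for the path chooses at most one shortcut in each segment. The nodes strictly between the endpoints of a shortcut are \emph{skipped}.

Split the weight of each path among its plans, and let $\tau_v$ be the total weight of shortcuts with endpoint $v$. Among all splittings with
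\[ \tau_v\le\epsilon|N(v)|/4\qquad\text{for every regular }v, \]
choose one that maximizes the weighted number of skipped nodes. One exists, because this is a bounded linear program and using no shortcuts is feasible. By~\eqref{eq:common}, shortcuts with endpoint $u$ and middle node $k$ add at most $2\tau_u/|N(u)|\le\epsilon/2$ to the load of $uk$. The same holds with $u$ and $k$ exchanged, so each load grows by at most $\epsilon$.

Call a regular node \emph{full} if its constraint is tight and \emph{open} otherwise. Since $\sum_v\tau_v\le8F$, the full nodes have $\sum|N(v)|\le32F/\epsilon$, and so have total degree at most $40F/\epsilon$.

We claim that in a plan of positive weight, each segment has at most two open nodes that are not skipped. If a segment has no shortcut and contains three open nodes, we could add a shortcut between the outer two. If it has a shortcut and an unskipped open node other than the endpoints, we could extend the shortcut to that node. Either change, applied to a small amount of weight, is feasible and skips more nodes. This proves the claim.

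Each resulting walk therefore consists of at most eight open nodes of the original path, at most four middle nodes of shortcuts, and some full or irregular nodes of the original path. The original paths through $v$ have total weight at most $C\deg(v)$. So the total load is at most $12F+C(10M+40F/\epsilon)$. Finally, erase loops from the walks. This keeps their ends, increases no load, and leaves conflicted paths.
\end{proof}

\end{document}
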